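\documentclass{article}

\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,enumerate,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eps}{\varepsilon}

\title{A critical speed for perimeter surveillance on a growing interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The perimeter surveillance algorithm of Kingston, Beard, and Holt coordinates $n$ drones of unit speed on an interval. It was designed for borders that move, but its known worst-case guarantees, such as the synchronization bound of Avigad and van Doorn, assume that the borders have stopped. We ask how long a point can go unvisited when the interval keeps growing, with each border moving outward at speed at most $v$. The team is fixed and starts with correct estimates.

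For drones that start in their steady pattern, we show that the critical speed is exactly $1/5$. If $v \le 1/5$, every point is visited within time $\frac{1-v}{1-3v}\cdot\frac{2L}{n}$, where $L$ is the current length, and the constant is sharp. If $v > 1/5$ and $n$ is large, a suitable growth forces waits of a fixed fraction of $L$. We also show that, for small $v$ and large $n$, a single faster burst of duration $O_v(1/n)$ can make waits of order $v^2 L$ recur forever, and that in the long run this order is the worst possible.
\end{abstract}

\section{Introduction}
\label{section:introduction}

In 2008, Kingston, Beard, and Holt \cite{kbh} proposed an algorithm by which a team of drones, communicating only when they meet, divide an interval evenly among themselves. The interval stands for a perimeter that can change, such as the edge of a forest fire \cite{casbeer}. Each drone therefore carries estimates of the two borders, which are corrected at the ends of the interval and passed along from neighbor to neighbor.

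Later work has concentrated on the time the drones need to settle down once the changes are over. In 2019, Davis, Humphrey, and Kingston \cite{dhk} used a model checker to refute a bound claimed in the original analysis. In 2020, Avigad and van Doorn \cite{avd} proved that $n$ drones with correct estimates on the unit interval are confined to their own subintervals by time $2 - 1/n$, and they improved the lower bounds for drones with incorrect estimates. Greve, Davis, and Humphrey \cite{gdh} then verified the upper bound in ACL2. As they explain, the reason to want such a bound is that the drones will usually be in their ideal pattern if changes are infrequent.

A fire, however, need not pause while the drones synchronize. Here we let the interval grow all the time, and we ask whether $n$ drones still visit every point within a time proportional to $1/n$. The longest wait between visits is the usual measure of quality in the patrolling literature \cite{cgkk,pfb}, but we know of no earlier worst-case bound on it for this algorithm with moving borders.

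The answer depends on the speed of the borders, and it changes abruptly. If the drones start in their ideal pattern and the borders advance at no more than a fifth of the drones' speed, the wait is at most twice what it is on a fixed interval of the same length. At any greater speed it can be larger by a factor of order $n$. Moreover, the algorithm need not recover from a brief violation of the speed limit, no matter how slowly the interval grows afterward, provided the team is large enough.

We state these results in Section~\ref{section:problem}. In Section~\ref{section:flights}, we arrange the events of a run in a lattice and work out the rules that relate neighboring events. In Section~\ref{section:upper}, we prove the upper bound for speeds up to $1/5$, and in Section~\ref{section:lower}, we obtain all the lower bounds from one construction. Finally, in Section~\ref{section:disturbance}, we bound the lasting effect of a disturbance.

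Lemma~\ref{lemma:flight} below adapts Lemma~3.1 of \cite{avd}, and the rectangle used in Lemma~\ref{lemma:wait} appears in the proof of their Lemma~3.2. Describing synchronization by recursions for event times is standard in max-plus algebra \cite{bcoq}. What is particular to this problem is that the timing of the events affects which estimates are passed on.

\section{The problem}
\label{section:problem}

At time $t \ge 0$ the interval is $[a(t), b(t)]$, and its length is $L(t) = b(t) - a(t)$. We call the pair $a, b$ a \emph{growth} if $[a(0), b(0)] = [0,1]$, the function $a$ is nonincreasing, $b$ is nondecreasing, and both are Lipschitz with some constant less than $1$. The growth has \emph{speed at most $v$} on a period of time if both functions are $v$-Lipschitz there.

There are $n \ge 2$ drones, numbered from left to right, each flying left or right at unit speed. No drone is added or lost, and every drone knows how many others are on each side of it. So the only estimates that matter are a drone's estimates $\alpha$ and $\beta$ of the left and right borders. These are correct at time $0$. Write
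\[
  c_i(\alpha, \beta) = \alpha + \frac{i}{n}(\beta - \alpha)
\]
for the resulting estimate of the \emph{common endpoint} of drones $i$ and $i+1$. The algorithm, in the formulation of \cite{avd}, has three rules.
\begin{itemize}
\item A drone that reaches a border records its current position as the new estimate of that border, and turns around. We call the recorded value a \emph{reading}.
\item Drones that meet all adopt the $\alpha$ of the leftmost among them and the $\beta$ of the rightmost. Adjacent drones then fly together toward their common endpoint. We call this an \emph{escort}.
\item When drones $i$ and $i+1$ are together at their common endpoint, they \emph{separate}: drone $i$ leaves to the left and drone $i+1$ to the right.
\end{itemize}
Otherwise a drone keeps its direction. An escort may have length zero. Drones that start at the same point meet at time $0$.

In the \emph{steady pattern}, drone $i$ shuttles between $(i-1)/n$ and $i/n$, and neighbors arrive at their common endpoint simultaneously. The \emph{wait} $W(t)$ is the supremum, over the points $z \in [a(t), b(t)]$, of the time from $t$ until the first later moment at which a drone is at $z$. In the steady pattern on a fixed interval, the largest wait is $2L/n$. In Sections~\ref{section:upper} and~\ref{section:lower}, we prove the following:

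\begin{theorem}
\label{theorem:slow}
Let $0 < v \le 1/5$. If the drones start in the steady pattern and the growth has speed at most $v$, then for every $t$,
\[
  W(t) \le \frac{1-v}{1-3v}\cdot\frac{2L(t)}{n}.
\]
The factor $(1-v)/(1-3v)$ cannot be replaced by any smaller number independent of $n$.
\end{theorem}

The factor is only $2$ at $v = 1/5$, and the formula suggests that nothing goes wrong until $v = 1/3$. In fact no bound of this kind holds beyond $1/5$.

\begin{theorem}
\label{theorem:fast}
Let $1/5 < v < 1$. There are $c_v > 0$ and $T_v$ such that for every sufficiently large $n$, some growth of speed at most $v$ has the following effect on drones that start in the steady pattern: $W(t) \ge c_v L(t)$ for some $t \le T_v$, and also for arbitrarily large $t$.
\end{theorem}

The next theorem shows that the speed limit in Theorem~\ref{theorem:slow} has to hold at all times.

\begin{theorem}
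\label{theorem:burst}
Let $0 < v \le 1/5$, and let $n$ be sufficiently large in terms of $v$. There is a growth with speed at most $1/2$ on one period of length at most $30/(v^2 n)$, and speed at most $v$ before and after it, such that drones starting in the steady pattern have $W(t) \ge v^2 L(t)/1500$ for arbitrarily large $t$.
\end{theorem}

In Section~\ref{section:disturbance}, we show that $v^2$ is the right order.

\begin{theorem}
\label{theorem:eventual}
There is an absolute constant $C$ with the following property. If the drones start in any configuration with correct estimates, and the growth has speed at most $v \le 1/20$ from some time on, then
\[
  \limsup_{t \to \infty} \frac{W(t)}{L(t)} \le \frac{2 + Cv}{n} + Cv^2.
\]
\end{theorem}

Two details of the model deserve comment. First, as in \cite{avd}, new information is shared by all the drones that are traveling together. This is essential to Theorems~\ref{theorem:fast} and~\ref{theorem:burst}. Second, a meeting and a separation can happen at the same place and time. They may be processed in either order, with a drone that has already separated taking no part in the meeting, and our results hold for any such convention.

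We also note that the growths in our lower bounds are tailored to the run, and that the long waits can be rare. The recurrences in Theorems~\ref{theorem:fast} and~\ref{theorem:burst} are separated by a number of crossings of the interval that is proportional to $n$.

\section{Flights and escorts}
\label{section:flights}

Write $\alpha_i, \beta_i$ for the current estimates of drone $i$.

\begin{lemma}
\label{lemma:monotone}
At all times $\alpha_1 \le \dots \le \alpha_n$ and $\beta_1 \le \dots \le \beta_n$. Each $\alpha_i$ is nonincreasing in time, and is constant while drone $i$ flies right. Each $\beta_i$ is nondecreasing, and is constant while drone $i$ flies left. After time $0$, an escort never reverses direction and never reaches a border.
\end{lemma}

\begin{proof}
Readings and meetings preserve the two orderings, and so they can only lower $\alpha_i$ and raise $\beta_i$. A drone flying right cannot be overtaken, so it learns no new $\alpha$. The case of $\beta$ is symmetric.

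Suppose drones $i$ and $i+1$ are flying right together, at a position $z \le c_i(\alpha, \beta)$. Their target can only move to the right, and it is less than $\beta \le b(t)$. They cannot meet a pair $j, j+1$ flying left with estimates $\alpha', \beta'$, since that would give $z \ge c_j(\alpha', \beta') > c_i(\alpha, \beta)$. So their group meets only single drones. Each of these turns and joins the group, because its common endpoint with its left neighbor is still further to the right. Escorts to the left are symmetric.
\end{proof}

From now on, an \emph{event} is a separation or a reading. A separation of drones $i$ and $i+1$ has \emph{index} $i$, and left and right readings have indices $0$ and $n$. After an event of index $i-1$, drone $i$ flies right. It turns either at an event of index $i$ or at the start of an escort with drone $i+1$. That escort ends before drone $i$ can separate from drone $i-1$ again, since $c_{i-1} < c_i$. By symmetry, the events of drone $i$ alternate between the indices $i-1$ and $i$.

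We can therefore label the events by pairs of integers $(p,q)$, of index $i = q - p$, in such a way that drone $i$ passes in turn through
\[
  \dots,\ (p, q-1),\ (p,q),\ (p+1, q),\ (p+1, q+1),\ \dots
\]
The labels are unique up to adding the same integer to all the coordinates. If the drones start in the steady pattern, we extend the run to negative times with the borders at rest, so that every pair with $0 \le q - p \le n$ is an event. For other starts, we only consider events with $p + q$ large.

Let $T(p,q)$, $c(p,q)$, $\alpha(p,q)$, and $\beta(p,q)$ be the time, position, and estimates of an event, so that $c = c_i(\alpha, \beta)$. Put
\[
  w = \frac{\beta - \alpha}{n}, \qquad A = \frac{T - c}{2}, \qquad B = \frac{T + c}{2}.
\]
By Lemma~\ref{lemma:monotone}, the quantities $-\alpha$, $\beta$, and $w$ are nondecreasing in $p$ and in $q$. We think of $A$ and $B$ as coordinates on space-time. Along a flight to the right, $A$ is constant and $B$ increases by the distance flown; along a flight to the left it is the other way around.

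Between $(p,q-1)$ and $(p,q)$, drone $i$ flies right for a distance $U(p,q)$ and is then escorted left for a distance $\lambda(p,q) \ge 0$. Between $(p-1,q)$ and $(p,q)$, drone $i+1$ flies left for a distance $V(p,q)$ and is then escorted right for a distance $\rho(p,q) \ge 0$. Thus
\begin{equation}
\label{eq:definitions}
\begin{aligned}
  \lambda(p,q) &= A(p,q) - A(p,q-1), \qquad \rho(p,q) = B(p,q) - B(p-1,q),\\
  U(p,q) &= B(p,q) - B(p,q-1) = c(p,q) - c(p,q-1) + \lambda(p,q),\\
  V(p,q) &= A(p,q) - A(p-1,q) = c(p-1,q) - c(p,q) + \rho(p,q).
\end{aligned}
\end{equation}
We have $\rho = 0$ at index $0$, $\lambda = 0$ at index $n$, and $\lambda\rho = 0$ in between. Reflecting the line and reversing the numbering of the drones takes $(p,q)$ to $(q-n,p)$, and it exchanges $A$ with $B$, $U$ with $V$, and $\lambda$ with $\rho$.

\begin{lemma}
\label{lemma:flight}
We have $U(p,q) \ge w(p,q-1) + \frac{i}{n}(\beta(p,q) - \beta(p,q-1))$ and $V(p,q) \ge w(p-1,q)$.
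\end{lemma}

\begin{proof}
When drone $i$ turns left, its estimates are $\alpha(p,q-1)$ and $\beta(p,q)$, and it is at or beyond the corresponding point $c_i$. Subtracting $c(p,q-1)$ gives the first inequality. The second follows from its mirror image.
\end{proof}

In particular, the events of a drone are at least $1/n$ apart in time, so they do not accumulate.

\begin{lemma}
\label{lemma:wait}
Suppose that, for each index, the flights $U$ and $V$ that begin at the last event of that index up to time $t$ have length at most $\ell$. Then $W(t) \le 2\ell$.
\end{lemma}

\begin{proof}
Let $z \in [a(t), b(t)]$, and suppose first that just after time $t$ it lies strictly between two adjacent drones. From their last separation to their next meeting, their paths enclose a rectangle in the coordinates $A, B$, with sides at most $\ell$. At the fixed position $z$ both coordinates increase at rate $1/2$, so $z$ is visited by time $t + 2\ell$.

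Otherwise, by symmetry, $z$ lies to the left of drone 1. That drone left the border at a time $t_0 \le t$ and is back at $a(t_0)$ by time $t_0 + 2\ell$. If $z \ge a(t_0)$, we are done. If not, the drone needs a further time $a(t_0) - z \le t - t_0$.
\end{proof}

Now let $0 < i < n$, and consider the meeting of drones $i$ and $i+1$ that leads to the event $(p,q)$. Drone $i$ arrives on the rightward flight that contains $(p,q-1)$, and drone $i+1$ arrives on the leftward flight that contains $(p-1,q)$. (One of these two events may still lie ahead.) So the drones meet at the position $B(p-1,q) - A(p,q-1)$, and they adopt the estimates $\alpha(p,q-1)$ and $\beta(p-1,q)$. The signed distance from there to their common endpoint is
\begin{equation}
\label{eq:d}
  d = A(p,q-1) - A(p-1,q) - w(p-1,q) - \Bigl(1 - \frac{i}{n}\Bigr)\bigl(\alpha(p-1,q) - \alpha(p,q-1)\bigr).
\end{equation}
Say the escort is \emph{undisturbed} if they still hold these estimates when they separate. In that case $\rho(p,q) = \max(d,0)$ and $\lambda(p,q) = \max(-d,0)$.

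\begin{lemma}
\label{lemma:escort}
Suppose $d \ge 0$. Then $\lambda(p,q) = 0$ and $\alpha(p,q) = \alpha(p,q-1)$. Moreover:
\begin{enumerate}[(a)]
\item If $i = n-1$ or $d < U(p-1,q+1)$, the escort is undisturbed.
\item If $i < n-1$ and $d < 2w(p-1,q)$, then $\beta(p,q)$ is either $\beta(p-1,q)$ or $\beta(p-1,q+1)$. It is the latter if in addition $d > U(p-1,q+1)$.
\end{enumerate}
Whatever the sign of $d$, the escort is undisturbed if $|d| < w(p-1,q-1)$.
\end{lemma}

\begin{proof}
Drone $i$ keeps flying right until the separation, which gives the first claims. The escort starts at $B = B(p-1,q)$. Drone $i+2$, if there is one, approaches along the line $B = B(p-1,q+1)$, carrying the estimate $\beta(p-1,q+1)$. So the escort meets it after a distance $U(p-1,q+1)$, if it lasts that long. This proves (a).

If they do meet, the distance from the start of the escort to its target becomes $d + \frac{i}{n}y$, where $y = \beta(p-1,q+1) - \beta(p-1,q) \ge 0$. Meeting drone $i+3$ would take a distance $U(p-1,q+1) + U(p-1,q+2)$, which is at least $2w(p-1,q) + \frac{i}{n}y$ by Lemma~\ref{lemma:flight}. This proves (b). The last claim follows from (a), Lemma~\ref{lemma:flight}, and symmetry.
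\end{proof}

Formula (\ref{eq:d}) simplifies when $\alpha(p-1,q) = \alpha(p-1,q-1)$ and $\beta(p,q-1) = \beta(p-1,q-1)$. Put $x = \alpha(p-1,q-1) - \alpha(p,q-1)$ and $y = \beta(p-1,q) - \beta(p-1,q-1)$. By (\ref{eq:definitions}),
\begin{align*}
  A(p,q-1) - A(p-1,q) &= V(p,q-1) - \lambda(p-1,q),\\
  V(p,q-1) &= w(p-1,q-1) + \Bigl(1 - \frac{i-1}{n}\Bigr)x + \rho(p,q-1).
\end{align*}
Since $w(p-1,q) = w(p-1,q-1) + y/n$, we obtain
\begin{equation}
\label{eq:simple}
  d = \rho(p,q-1) - \lambda(p-1,q) + \frac{x - y}{n}.
\end{equation}

It remains to describe the borders. Write $a_p = \alpha(p,p)$ and $b_q = \beta(q-n,q)$ for the readings, and call $x_p = a_{p-1} - a_p$ and $y_q = b_q - b_{q-1}$ their \emph{jumps}. The time between the readings $a_{p-1}$ and $a_p$ is $2U(p-1,p) + x_p$. So a growth of speed at most $v$ satisfies
\begin{equation}
\label{eq:speed}
  x_p \le \kappa\, U(p-1,p), \qquad y_q \le \kappa\, V(q-n,q-1), \qquad \text{where } \kappa = \frac{2v}{1-v}.
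\end{equation}
Conversely, we can define a run by prescribing nonnegative jumps and letting the outer drones turn at the resulting readings. Interpolating linearly between the readings gives borders that the drones reach at exactly those moments. Between two readings, the border has speed at most $v$ if the corresponding inequality in (\ref{eq:speed}) holds.

\section{An upper bound for slow growth}
\label{section:upper}

Suppose the drones start in the steady pattern and the growth has speed at most $v \le 1/5$. Then $\kappa \le 1/2$, so the number $\gamma = \kappa/(1-\kappa)$ satisfies $\gamma = \kappa(1+\gamma)$ and $\gamma \le 1$. The second fact is what keeps every escort undisturbed.

\begin{lemma}
\label{lemma:invariant}
Every event $(p,q)$, of index $i$, has the following properties, whenever the quantities involved are defined:
\begin{enumerate}[(a)]
\item $\alpha(p,q) = a_p$ and $\beta(p,q) = b_q$;
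\item $\rho(p,q) \le \frac{i}{n}x_p$ and $\lambda(p,q) \le (1 - \frac{i}{n})y_q$;
\item $x_p \le \gamma\, w(p-1,p-1)$ and $y_q \le \gamma\, w(q-n-1,q-1)$;
\item $U(p,q) \le (1+\gamma)\, w(p,q-1)$ and $V(p,q) \le (1+\gamma)\, w(p-1,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $p+q$. The claims hold in the steady pattern, where there are no jumps and all escorts have length zero. At each event, (d) follows from (a)--(c), since
\[
  U(p,q) = w(p,q-1) + \frac{i}{n}y_q + \lambda(p,q) \le w(p,q-1) + y_q \le (1+\gamma)\,w(p,q-1),
\]
and similarly for $V$.

Suppose $i = 0$. Drone 1 flies straight to the border from the event $(p-1,p)$, so (a) and (b) hold. The bound on $y_q$ is inherited from that event, and (\ref{eq:speed}) gives
\[
  x_p \le \kappa\, U(p-1,p) \le \kappa(1+\gamma)\,w(p-1,p-1) = \gamma\, w(p-1,p-1).
\]
The case $i = n$ is symmetric.

Suppose $0 < i < n$. Then (c) is inherited from $(p,q-1)$ and $(p-1,q)$. Formula (\ref{eq:simple}) applies with $x = x_p$ and $y = y_q$, and the inductive hypothesis gives
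\[
  -\Bigl(1 - \frac{i}{n}\Bigr) y_q \le d \le \frac{i}{n}x_p.
\]
Since $\gamma \le 1$, we have $x_p, y_q \le w(p-1,q-1)$, and so $|d| < w(p-1,q-1)$. By Lemma~\ref{lemma:escort} the escort is undisturbed, which gives (a) and (b).
\end{proof}

An event that has occurred by time $t$ has $w \le L(t)/n$, and $1 + \gamma = (1-v)/(1-3v)$. So part (d) and Lemma~\ref{lemma:wait} yield the inequality in Theorem~\ref{theorem:slow}. We show that it is sharp at the end of the next section.

\section{Lower bounds}
\label{section:lower}

The construction combines two effects. Measure jumps in units of $w$. A jump of size $\xi$ at one border crosses the interval as a sequence of long flights. When it arrives, it keeps the last drone away from the other border long enough for that border to jump by about $\kappa(1+\xi)$. Repeated echoes of this kind produce jumps larger than $1$ exactly when $v > 1/5$.

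A jump a little larger than $1$ brings three drones together, and this lets information traveling the other way skip a drone. Small jumps skip ahead, while larger ones do not, and so the small jumps pile up on the larger ones. We will use this to build new jumps larger than $1$ out of very slow growth, and also to build a single jump of order $n$.

Fix an integer $m \ge 10$ and a number $0 < \eps \le 1/100$, and put
\[
  \delta = 1/m, \qquad \tau = \delta/100, \qquad N = \lfloor \eps n \rfloor.
\]
Throughout this section $n$ is sufficiently large in terms of $m$ and $\eps$, and the constants implicit in $O(\cdot)$ may depend on $m$.

A \emph{train} is a sequence $\xi = (\xi_1, \dots, \xi_N)$ of nonnegative numbers, not all zero, with sum at most $\tau n$. A run \emph{carries $\xi$ to the right}, with \emph{unit} $u$, if its events can be labeled so that $w(0,N) = u$ and the following hold:
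\begin{enumerate}[(T1)]
\item The events $(0,q)$ with $N \le q \le n$ have the same estimates and the same value of $A$.
\item For $1 \le p \le N$, we have $\beta(p,N) = \beta(0,N)$, $\ \alpha(p-1,N) - \alpha(p,N) = \xi_p u$, and $\rho(p,N) \le \tau\xi_p u$.
\end{enumerate}
Notice that $\beta(0,N) = b_n$ by (T1). Carrying a train to the left is the mirror image.

\begin{lemma}
\label{lemma:launch}
Let $\xi$ be a train whose entries are at most $2$ and vanish for $p < N - \tau n$. Start in the steady pattern, and let $(0,0)$ be the first left reading at a nonnegative time. Prescribe $x_p = 0$ for $p \le 0$, $x_p = \xi_p/n$ for $1 \le p \le N$, and $y_q = 0$ for $q \le n$. Then the run carries $\xi$ to the right with unit $1/n$, and $1/n \le U(p-1,p) \le 2/n$ for $1 \le p \le N$.
\end{lemma}

\begin{proof}
Use induction with (\ref{eq:simple}) and Lemma~\ref{lemma:escort}. For $p \le 0$ we get $d = 0$, which gives (T1). For $1 \le p < q \le N$ we get $0 \le d = \frac{q-p}{n}x_p \le \tau x_p < 1/n$, so these escorts are undisturbed, and (T2) holds. Finally, $U(p-1,p) = w(p-1,p-1)$, which lies between $1/n$ and $(1+\tau)/n$.
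\end{proof}

Suppose now that a run carries $\xi$ to the right. Rescale space and time so that $u = 1$. Let $K$ be the last place with $\xi_K > 0$, and put
\[
  \omega = w(N,N) = 1 + \frac{1}{n}\sum_p \xi_p \le 1 + \tau, \qquad N' = K + n - N.
\]
A \emph{response} is a sequence $\eta_1, \dots, \eta_K$ of nonnegative numbers, not all zero, with sum at most $\tau n$. It continues the run by prescribing
\[
  y_{n+p} = \omega\eta_p \quad (1 \le p \le K), \qquad x_p = 0 \quad (N < p \le N').
\]
Let $f$ be the first place with $\eta_f > 0$. Set $E_p = 0$ if $p \le f$ or $\xi_p > 0$, and otherwise set
\[
  E_p = E_{p-1} + \frac{\omega}{n}(\eta_1 + \dots + \eta_{p-1}).
\]
The response is \emph{admissible} if, for $f < p \le K$, we have $E_p \le 1/50$, and either $\xi_p = 0$ or $\delta + 2E_{p-1} \le \xi_p \le 3/2$.

We follow the run one value of $p$ at a time. For $0 \le p \le K$, define the \emph{delays} $D(p,q)$ and the \emph{list} $\zeta^p$ by
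\begin{align*}
  D(p,q) &= A(p,q) - A(p,N) && (N \le q \le n+p),\\
  \zeta^p_k &= \bigl(\beta(p,n+k) - \beta(p,n+k-1)\bigr)/\omega && (N - n < k \le p).
\end{align*}
The delays are nondecreasing in $q$, and the list records the jumps that are on their way to the left. An entry of the list \emph{advances} if it moves from its place $k$ to place $k-1$, where it is added to whatever stays there.

\begin{lemma}
\label{lemma:sweep}
For an admissible response and $1 \le p \le K$, the following hold.
\begin{enumerate}[(a)]
\item $\alpha(p,q) = \alpha(p,N)$ for $N \le q \le n+p$.
\item If $p \le f$ or $\xi_p > 0$, then $D(p,q) = 0$ for all $q$. Otherwise,
\[
  D(p,q) = D(p-1,q) + \frac{\beta(p-1,q) - b_n}{n} \qquad (N \le q < n+p).
\]
In either case, $D(p,n+p) = D(p,n+p-1) = E_p$.
\item The list $\zeta^p$ is obtained from $\zeta^{p-1}$ by letting some entries advance simultaneously and then appending $\eta_p$. If $p \le f$ or $\xi_p \le 1 - \delta$, no nonzero entry advances.
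\item Suppose $p > f$, $\xi_p > 0$, $1 \le k < p$, and
\begin{equation}
\label{eq:tuned}
  \Bigl|\Bigl(1 - \frac{N-k}{n}\Bigr)\xi_p - D(p-1,n+k) - (1 + 2\delta)\Bigr| \le \frac{\delta}{2}.
\end{equation}
Then the entry $\zeta^{p-1}_k$ advances if it is at most $1.1\delta$, and stays if it is at least $3\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $p$, and for fixed $p$, induction on $q$. For $p = 0$, (T1) says that $\alpha$ is constant and that the delays and the list vanish. For $N \le q < n+p$, put $Y(q) = (\beta(p-1,q) - b_n)/n$. The bounds on the sums of $\xi$ and $\eta$ give
\[
  0 \le Y(q) \le 2\tau, \qquad 1 \le w(p-1,q) \le 1 + 3\tau.
\]
By (\ref{eq:definitions}) and (T2),
\begin{equation}
\label{eq:V}
  V(p,N) = w(p-1,N) + \Bigl(1 - \frac{N-p}{n}\Bigr)\xi_p + \rho(p,N).
\end{equation}
Substituting this in (\ref{eq:d}) and using (a) for the earlier events, we find that for $N < q < n+p$,
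\begin{equation}
\label{eq:sweep}
  d = D(p,q-1) - D(p-1,q) - Y(q) + \frac{q-N}{n}\,\xi_p + \rho(p,N).
\end{equation}
There are three cases.

If $p \le f$, the first three terms vanish, so $d \ge 0$. By Lemma~\ref{lemma:escort}, $\alpha$ and $A$ do not change from $(p,q-1)$ to $(p,q)$. The escort of index $n-1$ is undisturbed, so $\beta(p,n+p-1) = b_{n+p-1} = b_n$. By monotonicity, $\beta(p,q) = b_n$ for all $N \le q < n+p$.

If $p > f$ and $\xi_p = 0$, the last two terms vanish. The function $G(q) = D(p-1,q) + Y(q)$ is nondecreasing, with $G(N) = 0$ and $G(n+p-1) = E_p$. Given that $D(p,q-1) = G(q-1)$, we have $d = G(q-1) - G(q) \in [-1/50, 0]$. So the escort is undisturbed, and $D(p,q) = G(q)$.

Suppose finally that $p > f$ and $\xi_p > 0$, and that $D(p,q-1) = 0$. Entries have advanced by fewer than $N$ places so far, so for $q \le n - N$ we have $Y(q) = D(p-1,q) = 0$ and $d \ge 0$. For $q > n-N$, admissibility gives $d \ge (1-2\eps)\xi_p - E_{p-1} - 2\tau > 0$. So again $\alpha$ and $A$ do not change. Also $d \le (1+\tau)\xi_p < 2$. Write $q = n+k-1$. For $k < p$, Lemma~\ref{lemma:escort}(b) says that $\beta(p,q)$ is $\beta(p-1,q)$ or $\beta(p-1,q+1)$, that is, entry $k$ stays or advances. For $k = p$ the escort is undisturbed. If $\xi_p \le 1-\delta$, then $d < 1$ and all the escorts are undisturbed.

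In each case the final event $(p,n+p)$ is a reading, which leaves $\alpha$ and $A$ unchanged and appends $\eta_p$ to the list. This proves (a)--(c).

For (d), let $q = n+k-1$. By (\ref{eq:definitions}) and (a),
\[
  U(p-1,q+1) = w(p-1,q) + s\,\zeta^{p-1}_k + D(p-1,q+1) - D(p-1,q),
\]
where $s = \omega(n+k-p+1)/n$ lies between $0.99$ and $1.01$. Subtracting this from (\ref{eq:sweep}), we see that $d - U(p-1,q+1)$ is within $6\tau$ of
\[
  \Bigl(1 - \frac{N-k}{n}\Bigr)\xi_p - D(p-1,n+k) - 1 - s\,\zeta^{p-1}_k.
\]
By (\ref{eq:tuned}), it is therefore within $0.56\,\delta$ of $2\delta - s\,\zeta^{p-1}_k$. So it is positive if the entry is at most $1.1\delta$ and negative if the entry is at least $3\delta$, and Lemma~\ref{lemma:escort} applies.
\end{proof}

\begin{lemma}
\label{lemma:reflect}
Suppose the response is admissible and $\zeta^K_k = 0$ for $k \le 0$.
\begin{enumerate}[(a)]
\item The run carries the train $(0, \dots, 0, \zeta^K_1, \dots, \zeta^K_K)$ to the left, with unit $\omega$.
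\item The prescribed jumps satisfy (\ref{eq:speed}) if $(1+\tau)\eta_p \le \kappa\,(1 + (1-\eps)\xi_p - E_{p-1})$ for $1 \le p \le K$.
\item For $1 \le p \le f$, there is a time $t$ with $T(0,n) \le t \le T(N,N) + n\omega$ such that
\[
  \frac{W(t)}{L(t)} \ge (1-\eps)(1-\tau)\,\frac{2(1+\xi_p)}{n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the triangle of events $(p,q)$ with $K \le p \le q$ and $N \le q \le N'$. On its sides $p = K$ and $q = N$ the estimates are $(a_N, b_n)$. We have $\lambda(K,q) = 0$ for $q > N$ by Lemma~\ref{lemma:sweep}(b), and $\rho(p,N) = 0$ for $p > K$ by (T2). The left readings in the triangle are all $a_N$. By induction, (\ref{eq:simple}) gives $d = 0$ at every remaining event of the triangle. So the events $(p,N')$ with $K \le p \le N'$ have the same estimates and the same $B$, and $w(K,N') = \omega$.

Now reflect the line, and give the event $(p,q)$ the new label $(q - N',\, p + N - K)$. What we have just shown becomes (T1). Condition (T2) concerns the events $(K,q)$ with $N' < q \le n+K$, and it follows from Lemma~\ref{lemma:sweep}(a), (b) and the definition of $\zeta^K$. The new train has the same sum as $\eta$. This proves (a).

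By (\ref{eq:V}) and Lemma~\ref{lemma:sweep}(b),
\[
  V(p,n+p-1) \ge V(p,N) - E_{p-1} \ge 1 + (1-\eps)\xi_p - E_{p-1},
\]
which proves (b).

For (c), let $t = T(p-1,n+p-1)$. At this time drone $n$ leaves the border point $b_n$, and it takes time $2V(p,n+p-1) \ge 2(1-\eps)(1+\xi_p)$ to come back. Since $D(p-1,n+p-1) = 0$,
\[
  t = 2A(p-1,N) + b_n \le 2A(N,N) + b_n = T(N,N) + n\omega.
\]
By Lemma~\ref{lemma:flight}, $T(N',N') \ge T(N,N) + 2(N'-N)\omega \ge t$. Hence $a(t) \ge a_{N'} = a_N$, and $L(t) \le n\omega \le n(1+\tau)$.
\end{proof}

We call one application of Lemma~\ref{lemma:reflect} a \emph{reflection}. A response to the new train prescribes the left readings after $a_{N'}$ and the right readings after $b_{n+K}$, in the old labels. These are exactly the readings that come next, so reflections can be chained indefinitely.

We now describe trains that reproduce themselves. We write sequences as words, with exponents denoting repetition. Put $M^* = \lfloor N/(2m) \rfloor$, and for $m \le M \le M^*$ define
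\[
  \theta_M = \frac{1+2\delta}{1 - mM/n}, \qquad \Pi_M = 0 \cdots 0\,(\theta_M\, 0^{m-1})^M\, 0^{m^2},
\]
with enough initial zeros to make the length $N$. We have $1 < \theta_M < 1.21$ and $2M^* \le \tau n$, so $\Pi_M$ is a train. An \emph{$M$-train} is a train that agrees with $\Pi_M$, except possibly for one extra entry more than $3m^2$ places before the first $\theta_M$.

\begin{lemma}
\label{lemma:recur}
Suppose $\kappa \ge 4\delta$ and the run carries an $M$-train. Put $H = \lfloor M^*/2 \rfloor$. There is an admissible response, with jumps satisfying (\ref{eq:speed}) and with $f$ beyond any extra entry, whose reflection produces
\begin{enumerate}[(a)]
\item the train $\Pi_{M+1}$, if $M < M^*$;
\item an $M'$-train with $m \le M' < M^*$ and with extra entry $(H+3)\delta$, if $M = M^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M' = M+1$ in case (a), and $M' = M - \lceil H/m \rceil - 5m$ in case (b). Let $\sigma$ be the block consisting of $3\delta$ followed by $m-1$ copies of $(\theta_{M'} - 3\delta)/(m-1)$. Its sum is $\theta_{M'}$, and its entries after the first are at most $1.1\delta$. The response, a word of length $K$, is
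\[
  \text{(a)}\quad 0 \cdots 0\ \sigma^{M'}\, 0^{m^2}, \qquad\qquad
  \text{(b)}\quad 0 \cdots 0\ (3\delta)\,(\delta)^H\ 0 \cdots 0\ \sigma^{M'}\, 0^{m^2}.
\]
In case (a), the place $f$ is $m^2 + 2m - 1 < 3m^2$ places before the first $\theta_M$. In case (b), we put $f$ at the place of the first $\theta_M$; the first copy of $\sigma$ then starts $m\lceil H/m\rceil + 4m^2 - m + 1 > H + 3m^2$ places after $f$. Call the entries $3\delta$ the \emph{seeds}, and call $p > f$ a \emph{push} if $\xi_p = \theta_M$.

The response has sum at most $2M^* \le \tau n$. Before the first push, $E_p = O(1/n)$. Later pushes are $m$ places apart, so $E_p \le m\omega\tau < 1/50$. Hence the response is admissible. Its entries are at most $3\delta$, so the condition in Lemma~\ref{lemma:reflect}(b) holds.

We claim that at every push the seeds stay and all the other nonzero entries advance. Suppose this is true of the pushes before $p$. Then each seed is still in its place and has size at least $3\delta$, every other entry is at most $1.1\delta$, and no entry has passed a seed. By Lemma~\ref{lemma:sweep}(d), it suffices to check (\ref{eq:tuned}) for $f \le k < p$. Put $k_0 = N - mM$, so that $f = k_0 + O(1)$. We chose $\theta_M$ so that
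\[
  \Bigl(1 - \frac{N-k}{n}\Bigr)\theta_M = 1 + 2\delta + \frac{k-k_0}{n}\,\theta_M.
\]
So we need to show that $D(p-1,n+k)$ is within $\delta/2$ of $(k-k_0)\theta_M/n$.

At the first push, both quantities are $O(1/n)$. At a later push, Lemma~\ref{lemma:sweep}(b) expresses $D(p-1,n+k)$ as a sum of $m-1$ terms $\omega S/n$, where each $S$ is the sum of an earlier list up to a place between $k-m$ and $k$. The part of a list occupied by a complete copy of $\sigma$ has length $m$ and sum $\theta_{M'}$. In case (b), the part from $f$ to the first copy has length $H + O(1)$ and sum at most $(H+3)\delta$. In both cases, therefore,
\[
  |S - \delta\,\theta_{M'}(k-k_0)| \le \delta M^* + O(1).
\]
Since $1 - \delta \le (1-\delta)\omega \le 1$ and $M^* \le \tau n$, it follows that
\[
  \Bigl|D(p-1,n+k) - (1-\delta)\,\omega\,\theta_{M'}\frac{k-k_0}{n}\Bigr| \le \tau + O(1/n).
\]
We have $m|M - M'| \le H + O(1)$, so $|\theta_M - \theta_{M'}| \le \tau$, and hence $(1-\delta)\omega\theta_{M'}$ is within $2\delta$ of $\theta_M$. As $|k-k_0|/n \le 1/100$, the total error is at most $3\tau + O(1/n) < \delta/2$. This proves the claim.

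There are $m$ pushes after the last copy of $\sigma$ has been appended. So in $\zeta^K$ every copy of $\sigma$ has collapsed onto its seed and become $\theta_{M'}\,0^{m-1}$. In case (b), there are $M - 1 - \lfloor H/m \rfloor \ge H$ pushes after place $f+H$, so the first seed has absorbed all $H$ entries $\delta$. Nothing has moved ahead of place $f$, and Lemma~\ref{lemma:reflect}(a) completes the proof.
\end{proof}

Starting from any $M$-train, we can apply Lemma~\ref{lemma:recur} forever, and case (b) occurs infinitely often. In the reflection that follows each occurrence, Lemma~\ref{lemma:reflect}(c) applies to the extra entry. Since $H = \eps\delta n/4 + O(1)$, we get
\begin{equation}
\label{eq:bad}
  W(t) \ge \frac{\eps\delta^2}{3}\,L(t).
\end{equation}
These times are unbounded, because events do not accumulate. It only remains to get the process started.

\begin{proof}[Proof of Theorem~\ref{theorem:burst}]
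Take $\eps = 1/100$ and $m = \lceil 2/v \rceil$, so that $10 \le m \le 2.2/v$ and $\kappa \ge 2v \ge 4\delta$. Launch $\Pi_m$ by Lemma~\ref{lemma:launch}. The jumps involved satisfy $x_p \le 2U(p-1,p)$, which is (\ref{eq:speed}) for speed $1/2$. The nonzero ones fall within $m^2$ consecutive round trips of drone 1, each lasting at most $6/n$, and so within a period of length $6m^2/n \le 30/(v^2 n)$. From then on use Lemma~\ref{lemma:recur}. In (\ref{eq:bad}) we have $\eps\delta^2/3 \ge v^2/1500$.
\end{proof}

For the remaining two proofs we take $\eps = \tau$. Then every constant sequence with value in $(0,1]$ is a train, and Lemma~\ref{lemma:launch} launches the constant train $\delta$ at speed at most $v$, provided $\delta \le \kappa$. Suppose the run carries a constant train with value $\xi \in [\delta, 1-\delta]$. Every response is admissible, all the $E_p$ vanish, and no nonzero entry advances, so the new train is the response itself. By Lemma~\ref{lemma:reflect}(b), the speed is at most $v$ if
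\begin{equation}
\label{eq:echo}
  \eta_p \le \kappa'(1+\xi) \quad\text{for all $p$}, \qquad \text{where } \kappa' = (1-\delta)\kappa.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theorem:fast}]
Since $v > 1/5$, we have $\kappa > 1/2$. So we can choose $m$ such that $\kappa'(1+\xi) \ge \xi + 4\delta$ for all $\xi \in [0,1]$. In particular, $\kappa \ge 4\delta$. Launch the constant train $\delta$, and use (\ref{eq:echo}) to pass in turn to the constant trains $2\delta, 3\delta, \dots, 1-\delta$. As $\theta_{M^*} \le 1 + 3\delta$, one more such reflection produces $\Pi_{M^*}$. From then on use Lemma~\ref{lemma:recur}. This gives (\ref{eq:bad}) at arbitrarily large times, with a constant that depends only on $v$.

The first of these times belongs to reflection number $m+1$. Up to that point the readings span a length of at most $(1+\tau)^{m+2} < 2$, in the original scale. The launch has $T(N,N) < 1$. In each reflection, the event that becomes the new $(N,N)$ occurs at time
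\[
  T(K,n+K) = 2A(K,N) + b_{n+K} \le T(N,N) + b_{n+K} - a_N < T(N,N) + 2.
\]
By Lemma~\ref{lemma:reflect}(c), we can take $T_v = 2m+3$.
\end{proof}

\begin{proof}[Proof that Theorem~\ref{theorem:slow} is sharp]
Let $0 < v \le 1/5$, and take $m$ so large that $\delta \le \kappa'$. Launch the constant train $\delta$, and respond to each constant train $\xi$ with the constant $\kappa'(1+\xi)$. The values increase to $\kappa'/(1-\kappa')$, which is at most $1-\delta$ because $\kappa \le 1/2$. By Lemma~\ref{lemma:reflect}(c), for all large $n$,
\[
  \sup_t \frac{n\,W(t)}{2L(t)} \ge \frac{(1-\tau)^2}{1-\kappa'}.
\]
As $m \to \infty$, the right side tends to $1/(1-\kappa) = (1-v)/(1-3v)$.
\end{proof}

\section{An upper bound after a disturbance}
\label{section:disturbance}

We now prove Theorem~\ref{theorem:eventual}. We can no longer prevent information from skipping drones. But it cannot outrun a drone, and we will see that even without skipping it loses only time $O(vL)$ in crossing the interval. So the readings held by neighboring drones were taken nearly at the same time, and in between the border can move only by about $v^2 L$.

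In this section the constants implicit in $O(\cdot)$ are absolute. The \emph{level} of the event $(p,q)$ is $p+q$. We only consider levels so large that the speed limit $v \le 1/20$ is in force at all the events mentioned. Let $t_k$ be the latest time, and $w_k$ the least value of $w$, among the events of level $k$.

\begin{lemma}
\label{lemma:levels}
If $e$ is an event of level $k+j$, where $j \ge n$, then
\[
  t_k + j\,w_k \le T(e) \le t_k + j\,w(e) + n\,(w(e) - w_k).
\]
Every event of level $k$ satisfies $L(t_{k-2n}) \le nw \le L(t_k)$.
\end{lemma}

\begin{proof}
Call $(p,q-1)$ and $(p-1,q)$, when they exist, the predecessors of $(p,q)$. By Lemma~\ref{lemma:flight}, an event occurs at least $w(e')$ later than each of its predecessors $e'$. Since $j \ge n$, every event of level $k$ can be reached from $e$ by a chain of predecessors. This gives the lower bound.

Every event $e$ also has a predecessor $e'$ from which a drone flies straight to it. One of the two estimates is constant along that flight, so
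\[
  T(e) - T(e') = |c(e) - c(e')| \le w(e') + n\,(w(e) - w(e')).
\]
Summing along a chain of such predecessors gives the upper bound.

Finally, $nw \le L(t_k)$ because estimates are past positions of the borders. On the other hand, $\alpha(p,q) \le a_p$ and $\beta(p,q) \ge b_q$. These two readings have level at least $k-n$, so they are taken after $t_{k-2n}$.
\end{proof}

\begin{lemma}
\label{lemma:clock}
Let $e$ be an event of sufficiently large level $k$, and put $L = L(T(e))$. Then all the events with levels from $k-n$ to $k+1$ have $nw = (1+O(v))L$. If two of them have levels differing by $j$, their times differ by $jL/n + O(vL)$.
\end{lemma}

\begin{proof}
Put $s_j = t_{jn}$ and $r_j = (s_{j+1} - s_j)/L(s_j)$. Since the length grows at rate at most $2v$, Lemma~\ref{lemma:levels} gives
\[
  s_{j+1} - s_j \le 2L(s_{j+1}) - L(s_{j-2}) \le L(s_j) + 4v(s_{j+1} - s_j) + 2v(s_j - s_{j-2}).
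\]
With $v \le 1/20$, this implies $r_j \le \frac54 + \frac18(r_{j-1} + r_{j-2})$. So the sequence $r_j$ is bounded, and $\limsup r_j \le 5/3$. For large $k$ it follows that $t_{k+1} - t_{k-4n} = O(L)$. The time $T(e)$ lies in this period, so the length of the interval is $(1+O(v))L$ throughout it. By Lemma~\ref{lemma:levels}, $nw = (1+O(v))L$ at all levels from $k-2n$ to $k+1$. The same lemma, starting from level $k-2n$, then shows that an event of level $\ell \in [k-n, k+1]$ occurs at time $t_{k-2n} + (\ell - k + 2n)L/n + O(vL)$.
\end{proof}

\begin{lemma}
\label{lemma:eventual}
The flights $U$ and $V$ that begin at an event $e$ of sufficiently large level have length at most $(1+O(v))L/n + O(v^2 L)$, where $L = L(T(e))$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to consider $U(p,q)$, with $e = (p,q-1)$. If $\lambda(p,q) > 0$, then $\rho(p,q) = 0$, and so
\[
  U(p,q) = B(p-1,q) - B(p,q-1) \le B(p-1,q) - B(p-1,q-1) = U(p-1,q).
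\]
Since $\lambda$ vanishes at index $n$, there is a $p'$ with $q-n \le p' \le p$ such that $\lambda(p',q) = 0$ and
\begin{equation}
\label{eq:last}
  U(p,q) \le U(p',q) = c(p',q) - c(p',q-1) \le w(p',q-1) + \beta(p',q) - b_{q-1}.
\end{equation}
Let $i = q - p'$, and let $t'$ be the time of the reading $b_{q-1}$. That reading is $n - i + 2$ levels below $(p',q)$, and both events are in the range of Lemma~\ref{lemma:clock}. Hence
\[
  T(p',q) = t' + (n-i+2)L/n + O(vL).
\]
The estimate $\beta(p',q)$ was read at some time $t''$ and then carried by drones to $c(p',q)$, over a distance $(n-i)\,w(p',q) = (n-i)L/n + O(vL)$. So $t'' \le t' + 2L/n + O(vL)$, and
\[
  \beta(p',q) - b_{q-1} = b(t'') - b(t') \le 2vL/n + O(v^2 L).
\]
Substituting this in (\ref{eq:last}) proves the lemma.
\end{proof}

As $t \to \infty$, the level of the last event of each index tends to infinity. Since $L$ is nondecreasing, Lemmas~\ref{lemma:eventual} and~\ref{lemma:wait} yield Theorem~\ref{theorem:eventual}.

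\section{Conclusions}

On a fixed interval, drones with correct estimates synchronize within two crossings, whatever their starting configuration. On a growing interval, the history can matter forever. Under the same small speed limit $v$, an undisturbed team keeps every wait below about $2L/n$, while a large team that has seen one short burst can go on suffering waits of order $v^2 L$. The cause is the sharing of information among three drones at once. It only ever gives a drone a more recent reading, but it lets small corrections merge into large ones. The speed $1/5$ is the point beyond which the borders can bring this about unaided.

We have not treated borders that also move inward. There the estimates are no longer ordered, escorts can reverse, and Lemma~\ref{lemma:monotone} fails. Theorem~\ref{theorem:fast} shows that a critical speed for such motions cannot exceed $1/5$, and it would be good to know its value. It would also be interesting to know whether a small change to the algorithm, such as releasing a large correction over several meetings, raises the critical speed or removes the $v^2$ term.

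\begin{thebibliography}{9}

\bibitem{avd}
J.~Avigad and F.~van Doorn.
\newblock Progress on a perimeter surveillance problem.
\newblock arXiv:2008.04262, 2020.

\bibitem{bcoq}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat.
\newblock \emph{Synchronization and Linearity: An Algebra for Discrete Event Systems}.
\newblock Wiley, 1992.

\bibitem{casbeer}
D.~W. Casbeer, D.~B. Kingston, R.~W. Beard, and T.~W. McLain.
\newblock Cooperative forest fire surveillance using a team of small unmanned air vehicles.
\newblock \emph{International Journal of Systems Science}, 37(6):351--360, 2006.

\bibitem{cgkk}
J.~Czyzowicz, L.~Gasieniec, A.~Kosowski, and E.~Kranakis.
\newblock Boundary patrolling by mobile agents with distinct maximal speeds.
\newblock In \emph{European Symposium on Algorithms (ESA)}, 2011.

\bibitem{dhk}
J.~A. Davis, L.~R. Humphrey, and D.~B. Kingston.
\newblock When human intuition fails: using formal methods to find an error in the ``proof'' of a multi-agent protocol.
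\newblock In \emph{Computer Aided Verification (CAV)}, 2019.

\bibitem{gdh}
D.~Greve, J.~Davis, and L.~Humphrey.
\newblock A mechanized proof of bounded convergence time for the Distributed Perimeter Surveillance System (DPSS) Algorithm A.
\newblock In \emph{ACL2 Workshop}, 2022. arXiv:2205.11697.

\bibitem{kbh}
D.~Kingston, R.~W. Beard, and R.~S. Holt.
\newblock Decentralized perimeter surveillance using a team of UAVs.
\newblock \emph{IEEE Transactions on Robotics}, 24(6):1394--1404, 2008.

\bibitem{pfb}
F.~Pasqualetti, A.~Franchi, and F.~Bullo.
\newblock On cooperative patrolling: optimal trajectories, complexity analysis, and approximation algorithms.
\newblock \emph{IEEE Transactions on Robotics}, 28(3):592--606, 2012. arXiv:1101.3973.

\end{thebibliography}

\end{document}
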